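# Multiplying with One Hidden Layer: A Short Proof of Universal Approximation for Measure-conditional Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the universal approximation theorem of Yang, Meng and Karniadakis for networks whose inputs are several probability measures. A first-order difference quotient shows that a hidden layer can approximately multiply its inputs, and this one fact handles the inner networks, the outer network and all prescribed depths. Only the Stone–Weierstrass theorem and basic properties of the weak topology are quoted. Neither analyticity nor Lipschitz continuity of the activation is needed.

## 1. Introduction

A neural network can read a probability measure by averaging features over it, as in the mean-pooled form of DeepSets (Zaheer et al., 2017). Yang, Meng and Karniadakis (2021) build GAN discriminators in this way, and their Theorem 5.1 states that the architecture is universal at every choice of depths. Their proof first allows arbitrary continuous features and applies a density theorem of Stinchcombe (1999) to each outer layer. It then replaces the features by networks, using the Euclidean universal approximation theorem and a Lipschitz estimate.

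The simplest earlier route we know is that of Pevný and Kovařík (2019). They approximate the target by a polynomial in finitely many integrals using Stone–Weierstrass, and invoke the Euclidean theorem of Leshno et al. (1993) for both the inner and the outer network. Related results for a single measure are due to Bueno and Hylton (2021) and Yao et al. (2026). For locally convex input spaces, Ismailov (2026) passes through sums of exponentials to the univariate approximation theorem.

Our proof uses no earlier theorem about neural networks, although its ingredients are classical. Producing monomials by differentiating in the weights is the method of Leshno et al. (1993) and, in several variables, Mhaskar (1996); see also Pinkus (1999) and Park and Wojtowytsch (2022). Treating a layer as an operation on a space of functions is Stinchcombe's viewpoint, and Yang et al. iterate this operation. Our use of Stone–Weierstrass follows Pevný and Kovařík. The contribution is to carry out the differentiation directly in an arbitrary space of functions. There it takes a few lines and replaces both the quoted network theorems and the reductions to them.

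Section 2 explains the idea and compares it with the earlier proofs. Section 3 states the theorem, and Section 4 concludes. The complete proof is in the Supplementary Material, Sections 5.1 and 5.2. Section 5.3 extends it to continuous activations.

## 2. Multiplication by a Hidden Layer

### 2.1. The Variance: An Illustrative Example

Let $h$ be smooth and non-polynomial, and choose $a,b$ with $h'(a)\neq0$ and $h''(b)\neq0$. As $t\to0$, the one-hidden-layer networks

$$
p_t(x)=\frac{h(a+tx)-h(a)}{t\,h'(a)},\qquad q_t(x)=\frac{h(b+tx)-2h(b)+h(b-tx)}{t^2\,h''(b)}
$$

converge locally uniformly to $x$ and $x^2$. Therefore

$$
p_t\big(\mathbb E_P[q_t]\big)-q_t\big(\mathbb E_P[p_t]\big)\longrightarrow \operatorname{Var}(P)
$$

uniformly over probability measures $P$ on $[0,1]$. The same device acts on both sides of the expectation. Inside, it produces moments, and outside, it produces a polynomial in those moments. The general proof follows this pattern.

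### 2.2. Benefits of Working with Function Spaces

The theorem on measures contains the Euclidean theorem for the same activation. Indeed, the probability measures on $d+1$ points form a $d$-simplex, and expectations are affine functions on it. A proof that cites the Euclidean theorem thus leaves all the work concerning the activation to the citation. In our proof, that work is Lemma 1 below.

| Step | Yang et al. | Pevný–Kovařík | This paper |
|---|---|---|---|
| Inner networks | Euclidean theorem, cited | Euclidean theorem, cited | Lemma 1 |
| Outer network | Stinchcombe's theorems, cited | Stone–Weierstrass, then Euclidean theorem, cited | Stone–Weierstrass and Lemma 1 |
| Deeper outer network | Density theorem reapplied at each layer | Stated for one hidden layer | One inclusion in Lemma 1 |
| Several measures | Treated together | Separate product theorem | Treated together |
| Combining approximations | Lipschitz estimate | Two-stage error estimate | Not needed |

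The lemma does not conceal a longer Euclidean argument. It needs no reduction to one variable, density of ridge functions, duality or power series. Moreover, the inner networks are only asked to distinguish measures. They are never substituted for other features, which is why the Lipschitz hypothesis disappears.

## 3. Universal Approximation Property

Fix an activation $h:\mathbb R\to\mathbb R$. Let $S_l^{n,m}$ be the set of networks $\mathbb R^n\to\mathbb R^m$ with exactly $l$ hidden layers of unrestricted width. For a nonempty compact set $K\subset\mathbb R^n$, let $\mathcal P(K)$ be the Borel probability measures on $K$ with the weak topology. For a compact space $X$, let $C(X)$ be the real continuous functions with the uniform norm.

**Theorem 3.1.** *Let $h\in C^\infty(\mathbb R)$ be non-polynomial, and let $K_j\subset\mathbb R^{n_j}$, $j=1,\dots,k$, be nonempty compact sets. Fix any depths $l,l_1,\dots,l_k\ge1$. Let $\mathcal H$ consist of the functions*

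$$
(P_1,\dots,P_k)\longmapsto g\big(\mathbb E_{P_1}[f_1],\dots,\mathbb E_{P_k}[f_k]\big),\tag{1}
$$

*where $m_1,\dots,m_k\ge1$ are arbitrary, $f_j\in S_{l_j}^{n_j,m_j}$ and $g\in S_l^{m_1+\dots+m_k,\,1}$. Then $\mathcal H$ is dense in $C\big(\prod_{j=1}^k\mathcal P(K_j)\big)$.*

Analytic functions are smooth, so this contains Theorem 5.1 of Yang et al. As in their proof, the depths are prescribed, while the widths and the dimensions $m_j$ may depend on the target and the accuracy.

## 4. Summary and Discussion

A network of any positive depth approximates every polynomial in its inputs. Before averaging, this makes the features separate measures. After averaging, it makes the outputs dense. The only property of the smooth activation that enters is that none of its derivatives vanishes identically. Like the original proof, ours is qualitative and gives no bound on the widths for a general continuous target.

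## 5. Supplementary Material

### 5.1. Neural Network Architecture

A network with $l$ hidden layers is a map $T_l\circ h\circ T_{l-1}\circ\cdots\circ h\circ T_0$, where the $T_i$ are affine and $h$ acts coordinatewise. Finitely many networks with the same input and depth, run side by side, form one vector-valued network of that depth.

For a linear space $V$ of real functions that contains the constants, put

$$
NV=\operatorname{span}\{h\circ v: v\in V\}.
$$

Since $h\not\equiv0$, the space $NV$ again contains the constants. Applying $N$ appends one hidden layer, and all the sums involved are finite. Hence, if $V$ is spanned by $1$ and a family $\mathcal G$, every element of $N^lV$ has the form

$$
g(v_1,\dots,v_m),\qquad v_1,\dots,v_m\in\mathcal G,\quad g\in S_l^{m,1}.\tag{2}
$$

### 5.2. Proof of the Universal Approximation Theorem

We use two textbook facts (see Dudley, 2002).

* **Stone–Weierstrass.** If $X$ is compact Hausdorff, a subalgebra of $C(X)$ that contains the constants and separates points is dense. In particular, polynomials are dense in $C(K)$ for compact $K\subset\mathbb R^n$.
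* **The weak topology.** For such $K$, the space $\mathcal P(K)$ is compact Hausdorff. The functions $P\mapsto\mathbb E_P[f]$, $f\in C(K)$, are continuous and separate its points.

**Lemma 1.** *Let $h\in C^\infty(\mathbb R)$ be non-polynomial, let $X$ be compact, and let $V\subset C(X)$ be a linear space containing the constants. For every $l\ge1$, the closure $\overline{N^lV}$ contains the algebra generated by $V$.*

*Proof.* Let $W=\overline{NV}$, a closed linear space. We claim that for every $r\ge0$,

$$
v_1\cdots v_r\,h^{(r)}(u)\in W\qquad\text{for all }u,v_1,\dots,v_r\in V.\tag{3}
$$

For $r=0$ this holds by the definition of $NV$. If it holds for $r$, then for $v_{r+1}\in V$ and $t\ne0$,

$$
v_1\cdots v_r\,\frac{h^{(r)}(u+tv_{r+1})-h^{(r)}(u)}{t}\in W.
$$

As $t\to0$, this tends to $v_1\cdots v_{r+1}h^{(r+1)}(u)$. The convergence is uniform by Taylor's formula, because $u$ and the $v_i$ are bounded and $h^{(r+2)}$ is locally bounded. This proves (3).

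Since $h$ is not a polynomial, for each $r$ there is a number $b$ with $h^{(r)}(b)\neq0$. Taking $u\equiv b$ in (3) gives $v_1\cdots v_r\in W$, which proves the case $l=1$. Applied to the space $N^lV$, this case gives $N^lV\subset\overline{N^{l+1}V}$. So the closures increase with $l$, and the lemma follows. ∎

**Proof of Theorem 3.1.** Let $X=\prod_j\mathcal P(K_j)$. Let $V\subset C(X)$ be spanned by $1$ and the functions

$$
(P_1,\dots,P_k)\longmapsto\mathbb E_{P_j}[f],\qquad 1\le j\le k,\quad f\in S_{l_j}^{n_j,1}.\tag{4}
$$

First apply Lemma 1 to the affine functions on $K_j$. By (2), every polynomial is a uniform limit on $K_j$ of networks in $S_{l_j}^{n_j,1}$, so these networks are dense in $C(K_j)$. Two measures in $\mathcal P(K_j)$ that give each of them the same expectation therefore coincide. Thus $V$ separates the points of $X$.

By Stone–Weierstrass, the algebra generated by $V$ is dense in $C(X)$. By Lemma 1, so is $N^lV$.

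Finally, by (2), an element of $N^lV$ is a network $g$ with $l$ hidden layers applied to finitely many functions (4). For each $j$, run side by side the networks $f$ that occur with index $j$, and call the result $f_j$. If none occurs, let $f_j=0$ be an input that $g$ ignores. The element now has the form (1). Hence $N^lV\subset\mathcal H$, and $\mathcal H$ is dense. ∎

### 5.3. More Results for Continuous Activations

This subsection is not needed for the theorem of Yang et al. It uses the mollification idea of Leshno et al. (1993) to show that the same proof reaches the exact condition on a continuous activation.

**Theorem 5.1.** *Lemma 1 and Theorem 3.1 hold for every continuous non-polynomial $h$. If $h$ is a polynomial and some $K_j$ has at least two points, then $\mathcal H$ is not dense.*

*Proof.* Let $h$ be continuous and non-polynomial. Choose $\rho\in C_c^\infty(\mathbb R)$ with integral $1$, and for $\delta>0$ put

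$$
h_\delta(s)=\int h(s-\delta y)\rho(y)\,dy.
$$

Each $h_\delta$ is smooth, and $h_\delta\to h$ pointwise as $\delta\to0$. For $u\in V$, the Riemann sums for $h_\delta\circ u$ belong to $NV$. They converge uniformly, since $h$ is uniformly continuous on bounded intervals. Hence $h_\delta\circ u\in W=\overline{NV}$, and the induction in Lemma 1 gives (3) with $h_\delta$ in place of $h$ and the same $W$.

Fix $r\ge1$. If $h_\delta^{(r)}\equiv0$ for all $\delta$, then $h$ is a pointwise limit of polynomials of degree less than $r$. Lagrange interpolation at $r$ fixed nodes then makes $h$ a polynomial, a contradiction. So $h_\delta^{(r)}(b)\neq0$ for some $\delta$ and $b$, and $v_1\cdots v_r\in W$ as before. The remaining steps of Section 5.2 do not use smoothness.

Now let $h$ be a polynomial of degree at most $d$, where $d\ge1$, and let $x\neq y$ lie in $K_j$. Let $P_j$ put mass $1-s$ at $x$ and mass $s$ at $y$, and fix the other measures. Every element of $\mathcal H$ is then a polynomial in $s\in[0,1]$ of degree at most $d^l$, and so is every uniform limit of such elements. Choose an affine function $a$ with $a(x)=0$ and $a(y)=1$. The continuous function $\exp(\mathbb E_{P_j}[a])$ restricts to $e^s$, so it is not in $\overline{\mathcal H}$. ∎
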